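\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Sharp threshold for complete synchronization in large noisy leaky integrate and fire neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how weak the synapses of a fully-connected excitatory network of $N$ noisy leaky integrate and fire neurons can be, if all the neurons are to keep spiking together. For identical weights $m$, a fixed noise and $N\to\infty$, we prove that there is a sharp threshold at
$Nm=(\theta-V_r)\sqrt{2\log N/\log\log N}$, where $\theta$ and $V_r$ are the firing and reset potentials. It does not depend on the noise intensity, the leak or the input current, provided the equilibrium potential exceeds $V_r$. At $\kappa$ times the threshold, complete synchronization is repeated during $N^{\kappa^2-1+o(1)}$ consecutive cycles if $\kappa>1$, whereas it takes $\exp(N^{1-\kappa^2+o(1)})$ cycles to occur again if $0<\kappa<1$. Above the threshold, it emerges with high probability within a bounded number of cycles from any bounded initial condition. For a suprathreshold input, we also determine the threshold for all bounded noise intensities much larger than $N^{-2}\log N$.
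\end{abstract}

\section{Introduction}

In an excitatory network, a spike brings the other neurons closer to emitting their own. One spike can thus start a cascade, and the network is completely synchronized when a cascade reaches every neuron. Noise works against this mechanism by spreading the membrane potentials between two cascades. The size of the network has two opposite effects: more neurons deliver a larger total excitation, but they also give the noise more chances to leave one neuron behind.

Without noise, \citet{MS} proved that identical leaky integrate and fire neurons with identical excitatory weights synchronize from almost every initial state, however small the weight is. For unequal weights, \citet{CG} and \citet{Cat} obtained synchronization from every initial state when the smallest weight $m$ is at least of order $N^{-1/2}$, where $N$ is the number of neurons.

For noisy networks, the quantity usually studied is the probability that the first spike after a synchronization sets off a new one. \citet{NKKC} computed it for Poisson inputs, by combining diffusion and Gaussian approximations with a combinatorial analysis, and \citet{NSKKC} treated other graphs. The rigorous work closest to ours is that of \citet{GT}, whose model we use. For a white noise of intensity $\varepsilon$, they bound this probability from below. Under a condition of the form $m\gtrsim N^{-1/2}$, they also bound from below the probability that a network becomes synchronized within about $1/m$ firings. Both bounds are close to $1$ only if $\varepsilon\lesssim m^2/\log N$, and they give sufficient conditions only.

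The mean-field theory concerns weights of order $1/N$. There, a cascade which involves a positive fraction of the neurons appears as a blow-up of the firing rate \citep{CCP,DIRT}. A limit of this kind cannot tell whether a cascade misses no neuron or $o(N)$ neurons. The difference is similar to that between the giant component and the connectivity of a random graph; see \citet{DPS} for the link between cascades and giant components in a discrete model.

We ask for the smallest coupling at which complete synchronization recurs in a large noisy network, when a few spikes are allowed between two synchronizations. To our knowledge this question has not been considered. For identical weights, a fixed noise and an equilibrium potential above $V_r$, the answer is
\[
m\sim\frac{\theta-V_r}{N}\sqrt{\frac{2\log N}{\log\log N}} .
\]
Above this value we prove the emergence of synchronization from any bounded initial condition. For large $N$, this replaces the scale $N^{-1/2}$ by the optimal one and removes the smallness condition on the noise. At constant multiples of the threshold we find the lifetime of synchronization, or the waiting time for it. When the input is suprathreshold, we also follow the threshold as the noise decreases, as long as $\varepsilon\gg N^{-2}\log N$.

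At this scale it is not the first spike which synchronizes the network. Small firings accumulate until a fraction $(\log N)^{-1/2+o(1)}$ of the neurons would have reached $\theta$ without help. Then a single cascade takes almost all the network. Its time determines how far the noise has spread the potentials, and it is complete if it reaches the lowest of them. A stronger noise spreads the potentials faster, but it starts the cascade earlier, and the two effects cancel at first order.

Section~\ref{sec:model} describes the network and Section~\ref{sec:results} states the theorems. Section~\ref{sec:num} evaluates the threshold for a set of physiological parameters. The proofs are in Section~\ref{sec:proofs}, and the Appendix collects the Gaussian estimates they use.

\section{Model}\label{sec:model}

The neurons are labelled by $I=\{1,\dots,N\}$. We fix a leak $\gamma>0$, a threshold potential $\theta$, a reset potential $V_r<\theta$ and an equilibrium potential $\beta>V_r$, which accounts for the input current.

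In the sub-threshold regime all the potentials are smaller than $\theta$, and
\[
dV^i(t)=-\gamma\,(V^i(t)-\beta)\,dt+\sqrt{\varepsilon}\,dW^i_t ,
\]
where $\varepsilon>0$ and the $W^i$ are independent Brownian motions.

The firing regime occurs at the successive times $\tau_1<\tau_2<\cdots$ at which a potential reaches $\theta$. We put $\tau_0=0$. A spike of $j$ gives to $i$ a kick $H_{ji}>0$. Let $J^0(n)=\{i:V^i(\tau_n-)=\theta\}$, and let $J^{p+1}(n)$ be the set of the neurons $i\notin J^0(n)\cup\dots\cup J^p(n)$ such that
\[
V^i(\tau_n-)+\sum_{j\in J^0(n)\cup\dots\cup J^p(n)}H_{ji}\geq\theta .
\]
The neurons of $J(n)=\bigcup_pJ^p(n)$ emit one spike each, and
\[
V^i(\tau_n)=\begin{cases}V_r&\text{if } i\in J(n),\\ V^i(\tau_n-)+\sum_{j\in J(n)}H_{ji}&\text{if } i\notin J(n).\end{cases}
\]
We write $m=\min H_{ji}$ and $\bar m=\max H_{ji}$. Let $Q(t)$ be the number of spikes emitted during $(0,t]$. Our arguments follow the network only up to a finite number of spikes; should the $\tau_n$ accumulate, we put $Q=\infty$ from then on.

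The $n$-th firing is a \emph{synchronization} if $J(n)=I$, and a \emph{volley} if $|J(n)|>N/2$. We denote by $\rho_k$ the time of the $k$-th volley, with $\rho_0=0$, and by $M_k$ the set of the neurons which do not spike at time $\rho_k$. The interval $(\rho_{k-1},\rho_k]$ is the $k$-th \emph{cycle}.

The network is \emph{initially synchronized} if $V^i(0)=V_r$ for all $i$. In this case we put $M_0=\emptyset$ and
\[
R=\frac1N\inf\{Q(\tau_n):\ n\geq1,\ J(n)=I\}\in[1,\infty].
\]
Thus $R$ is the number of spikes per neuron from one synchronization to the next. It is close to $1$ when almost all these spikes belong to the synchronization itself.

We let $N\to\infty$. The weights and $\varepsilon$ may depend on $N$, and we always assume that
\begin{equation}\label{hyp}
\varepsilon\text{ is bounded, and}\quad\beta>\theta\quad\text{or}\quad\varepsilon\log\log N\to\infty .
\end{equation}
Any fixed $\varepsilon>0$ satisfies \eqref{hyp}.

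\section{Results}\label{sec:results}

Put $L=\theta-V_r$, $b=\beta-\theta$, and
\[
y(t)=(L+b)e^{-\gamma t}-b,\qquad w(t)=\sqrt{1-e^{-2\gamma t}},\qquad \sigma(t)=\sqrt{\frac{\varepsilon}{2\gamma}}\;w(t).
\]
In the absence of spikes, a potential which starts from $V_r$ has mean $\theta-y(t)$ and standard deviation $\sigma(t)$. For $N$ large we define $t_*$ and $a_*$ by
\begin{equation}\label{astar}
y(t_*)=\sigma(t_*)\sqrt{\log\log N},\qquad a_*=\sigma(t_*)\sqrt{2\log N}=y(t_*)\sqrt{\frac{2\log N}{\log\log N}} .
\end{equation}
If $\beta>\theta$, let $T$ be the period of a neuron without noise, so that $y(T)=0$. For $\nu\geq0$ we then put $D(\nu)=\max\{\nu w(T),D_1(\nu)\}$, where
\begin{multline}\label{D1}
D_1(\nu)=\max\big\{y(T-s)+u_2\,w(T-s):\ 0\leq s\leq T,\ u_1,u_2\geq0,\\ u_1^2+u_2^2\leq\nu^2,\ u_1w(s)\geq y(s)\big\}.
\end{multline}
Note that $D(\nu)\geq D(0)=L$.

\begin{theorem}\label{th:threshold}
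Assume \eqref{hyp}, and let all the weights be equal to $m$. Define $a_c$ in the following two cases.
\begin{itemize}
\item[(A)] If $\varepsilon\log N\to\infty$, let $a_c=a_*$.
\item[(B)] If $\beta>\theta$, $\varepsilon\log N\to\gamma\nu^2$ with $0\leq\nu<\infty$, and $N^2\varepsilon/\log N\to\infty$, let $a_c=D(\nu)$.
\end{itemize}
Then, for every $\delta>0$, we have in probability
\[
R\to1\quad\text{if } Nm\geq(1+\delta)a_c,\qquad\qquad R\to\infty\quad\text{if } Nm\leq(1-\delta)a_c .
\]
\end{theorem}

If $\varepsilon\log\log N\to\infty$, then $t_*\sim L^2/(\varepsilon\log\log N)\to0$ and $y(t_*)\to L$. If $\varepsilon\log\log N\to0$, then $t_*\to T$. For $\beta>\theta$ the critical coupling therefore rises from one plateau to another as the noise increases.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Noise intensity & Critical value of $Nm$, at first order\\
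\hline
$N^{-2}\log N\ll\varepsilon\ll1/\log N$ & $\theta-V_r$\\
$\varepsilon\sim\gamma\nu^2/\log N$ & $D(\nu)$\\
$1/\log N\ll\varepsilon\ll1/\log\log N$ & $w(T)\sqrt{\varepsilon\log N/\gamma}$\\
$1/\log\log N\ll\varepsilon=O(1)$ & $(\theta-V_r)\sqrt{2\log N/\log\log N}$\\
\hline
\end{tabular}
\end{center}
On the first plateau, the obstacle is a neuron which has spiked just before the volley and must be brought back from $V_r$. In the last two lines, it is a neuron that the noise has pushed far down. The term $D_1$ combines the two: the noise makes a neuron spike too early, at time $s$, and then pushes it down. The last line also holds for $V_r<\beta\leq\theta$.

The next result concerns networks which are not initially synchronized. No upper bound on the weights is needed.

\begin{theorem}\label{th:emergence}
Assume \eqref{hyp}, $Nm\to\infty$ and $Nm\geq(1+\delta)a_*$ for some $\delta>0$. Fix $\alpha<\theta$. There are $c,C>0$ such that, for $N$ large and for every initial condition in $[\alpha,\theta)^N$, with probability at least $1-N^{-c}$ there is a synchronization at a time $\tau_n$ with
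\[
n\leq C(1+1/m),\qquad \tau_n\leq Ct_*,\qquad Q(\tau_n)\leq CN .
\]
If the network is initially synchronized, then $R\leq1+C/(Nm)$ with probability at least $1-N^{-c}$.
\end{theorem}

By \eqref{astar}, $a_*\leq L\sqrt{2\log N/\log\log N}$ whatever the noise. The condition of \citet{GT} is $N\geq p(p+2)$ with $p=(\theta-\alpha)/m$, which requires $Nm\geq(\theta-\alpha)\sqrt N$. Up to a constant, the number of firings in Theorem~\ref{th:emergence} is the same as theirs. On the other hand, their bound is explicit for each $N$, whereas ours is asymptotic.

Finally we describe the two sides of the transition in case (A). We allow unequal weights. What matters then is the total input $a_i=\sum_jH_{ji}$ of each neuron.

\begin{theorem}\label{th:waiting}
Assume \eqref{hyp} and $\varepsilon\log N\to\infty$. Suppose that $c_0a_*\leq Nm\leq N\bar m\leq C_0a_*$ for some constants $c_0,C_0>0$, and that
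\[
\sum_{i\in I}N^{-(a_i/a_*)^2}=N^{\chi+o(1)}
\]
for some $\chi$, which is necessarily smaller than $1$. Let the network be initially synchronized.
\begin{itemize}
\item[(a)] Let $\eta>0$ and $K=\exp(N/(\log N)^2)$. For $N$ large, with probability at least $1-1/K$, every cycle $k\leq K$ satisfies
\[
|\rho_k-\rho_{k-1}-t_*|\leq\eta t_*,\qquad |M_k|\leq \frac N{\log N},\qquad Q(\rho_k-)-Q(\rho_{k-1})\leq\eta N .
\]
\item[(b)] If $\chi<0$, then $\PP(M_1\neq\emptyset)=N^{\chi+o(1)}$ and $\min\{k:M_k\neq\emptyset\}=N^{-\chi+o(1)}$.
\item[(c)] If $\chi>0$, then $|M_1|=N^{\chi+o(1)}$ and $R=\exp(N^{\chi+o(1)})$.
\end{itemize}
For the random quantities, $o(1)$ denotes a term which tends to $0$ in probability.
\end{theorem}

For identical weights with $Nm\sim\kappa a_*$, we have $\chi=1-\kappa^2$. By (a), the network looks the same on both sides of the threshold at the macroscopic level: it emits nearly complete volleys, with a period close to $t_*$. The transition is carried by $o(N)$ neurons.

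\begin{remark}\label{rem:first}
Under the assumptions of Theorem~\ref{th:waiting}, the probability that the first firing is a synchronization tends to $0$ (see Section~\ref{sec:waiting}). So the probability studied by \citet{NKKC} and \citet{GT} can vanish in a network which is completely synchronized at each of polynomially many consecutive cycles.
\end{remark}

\begin{remark}
The lower bound on the noise in case (B) is optimal up to a factor $(\log N)^2$. Indeed, suppose that $Nm$ is any positive constant and that $N^2\varepsilon\log N\to0$. By Lemma~\ref{lem:gauss}, with probability tending to $1$ all the potentials stay within $m/2$ of their mean until $\tau_1$. As observed by \citet{GT}, the first firing is then a synchronization. We do not treat the critical window $Nm\sim a_c$, nor the emergence of synchronization from a general initial condition when $Nm$ is bounded.
\end{remark}

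\section{Numerical values}\label{sec:num}

We evaluate the formulas for the parameters of the simulations of \citet{GT}: $N=1599$, $\gamma=100\ \mathrm{s}^{-1}$, $L=15$ mV, $b=3$ mV, $\theta-\alpha=45$ mV and $\varepsilon=22.5\ \mathrm{mV}^2/\mathrm{s}$. Here $\nu=\sqrt{\varepsilon\log N/\gamma}\approx1.29$ mV and $D(\nu)\approx15.05$ mV, which gives a critical weight of about $0.009$ mV. The second plateau is at about $0.025$ mV. Their sufficient condition requires $m\geq1.15$ mV, yet they observe synchronization for $m$ between $0.015$ and $0.03$ mV. This is consistent with our threshold. The comparison is only indicative, since our results are asymptotic and we have run no new simulation.

\section{Proofs}\label{sec:proofs}

Throughout, $N$ is large. The positive constants $c,C$ may change from line to line. They may depend on the fixed parameters, but not on $N$ or on the initial state. We write $f\asymp g$ for $cg\leq f\leq Cg$, and w.h.p.\ for ``with probability tending to $1$''. The standard Gaussian distribution function is $\Phi$. We use the Chernoff bounds $\PP(S\leq\mu/2)\leq e^{-\mu/8}$ and $\PP(S\geq k)\leq(e\mu/k)^k$ for a sum $S$ of independent Bernoulli variables with mean $\mu$.

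\subsection{Description of One Cycle}

We work with the \emph{depth} $U^i=\theta-V^i>0$. For $x>0$ let $y_x(t)=(x+b)e^{-\gamma t}-b$, so that $y=y_L$. This is a convex combination of $x$ and $-b<L$. Hence $-|b|\leq y_x(t)\leq\max(x,L)$, and $y_x$ is decreasing if $x\geq L$. Let
\[
Z^i(s,t)=\sqrt\varepsilon\int_s^te^{-\gamma(t-v)}dW^i_v,\qquad \xi_i(t)=\sup_{0\leq s\leq s'\leq t}|Z^i(s,s')| .
\]
The tail of $\xi_i(t)$ is estimated in Lemma~\ref{lem:gauss}.

\begin{lemma}\label{lem:path}
For $0\leq s<t$,
\begin{equation}\label{duhamel}
U^i(t)\geq y_{U^i(s)}(t-s)-Z^i(s,t)-\sum_{n:\,s<\tau_n\leq t}e^{-\gamma(t-\tau_n)}\sum_{j\in J(n)}H_{ji},
\end{equation}
with equality if $i$ does not spike during $(s,t]$. Consequently,
\begin{align}
U^i(t-)&\leq\max(U^i(0),L)+\xi_i(t),\label{upper}\\
U^i(t-)&\geq y_{U^i(s)}(t-s)-Z^i(s,t)-\bar m\,Q(t-).\label{lower}
\end{align}
\end{lemma}

\begin{proof}
The equality is the variation of constants formula, also used by \citet{GT}. When $i$ spikes, its depth is set to $L$, whereas subtracting the kicks would make it nonpositive. This gives the inequality, and \eqref{lower} follows. For \eqref{upper}, apply the equality from the last spike of $i$ before $t$, or from $0$ if there is none.
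\end{proof}

Put $\ell=\sqrt{\log\log N}$ and $\sigma_*=\sigma(t_*)$.

\begin{lemma}\label{lem:scales}
Fix $x\geq L$ and $r>0$. The equation $y_x(t)=r\ell\sigma(t)$ has a unique solution $t(x,r)$. It is bounded, it tends to $0$ if $\varepsilon\ell^2\to\infty$, and
\begin{equation}\label{scales}
\sigma(t(x,r))\asymp\sigma_*\asymp\min(\sqrt\varepsilon,1/\ell),\qquad t(x,r)\asymp t_*\geq c/\ell^2 .
\end{equation}
For a fixed $\lambda>1$, put $t_-=t(L,\lambda)$ and $t_+=t(L,1/\lambda)$. Then $t_-<t_*<t_+$ and
\begin{equation}\label{window}
\sigma_*/\lambda\leq\sigma(t_-)\leq\sigma(t_+)\leq\lambda\sigma_*,\qquad e^{\gamma(t_+-t_-)}\leq\lambda^2,\qquad t_+\leq\lambda^8t_- .
\end{equation}
\end{lemma}

\begin{proof}
The function $y_x-r\ell\sigma$ is strictly decreasing, and positive at $0$. If $b>0$, it is negative where $y_x$ vanishes. If $\varepsilon\ell^2\to\infty$, it is negative at any fixed $t>0$ for $N$ large. This proves the first assertions.

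At $t=t(x,r)$ we have $\sigma(t)\leq\sqrt{\varepsilon/2\gamma}$ and $\sigma(t)\leq x/(r\ell)$. If $y_x(t)\geq x/2$, then $\sigma(t)\geq x/(2r\ell)$. Otherwise $t\geq c$, and $\sigma(t)\geq c\sqrt\varepsilon$. Since $\sigma(t)^2\asymp\varepsilon t$ on bounded intervals and $\varepsilon$ is bounded, \eqref{scales} follows.

The first part of \eqref{window} follows from $y(t_+)\leq y(t_*)\leq y(t_-)$. If $b>0$,
\[
e^{\gamma(t_+-t_-)}=\frac{y(t_-)+b}{y(t_+)+b}\leq\frac{y(t_-)}{y(t_+)}=\lambda^2\frac{\sigma(t_-)}{\sigma(t_+)}\leq\lambda^2 .
\]
If $b\leq0$, the same bound holds because $t_+\to0$. Finally, $(e^{2\gamma t}-1)/t$ is increasing, so $t_+/t_-\leq e^{2\gamma(t_+-t_-)}\sigma(t_+)^2/\sigma(t_-)^2\leq\lambda^8$.
\end{proof}

In particular, $a_*\to\infty$ if and only if $\varepsilon\log N\to\infty$. The next lemma prevents a volley from occurring too early.

\begin{lemma}\label{lem:early}
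Suppose that all the neurons but at most $g$ start from $V_r$. Let $t>0$ and an integer $n\geq1$ be such that $h:=y(t)-\bar mn>0$ and $p:=\PP(\xi_1(t)\geq h)\leq1/6$. Then
\[
\PP(Q(t)\geq n)\leq\exp(g+6Np-n).
\]
\end{lemma}

\begin{proof}
Let $n_i$ be the largest number of intervals $[s,s']\subset[0,t]$ with disjoint interiors such that $Z^i(s,s')\geq h$. The $n_i$ are independent. The maximum is attained by choosing at each step the interval which ends first, and these endpoints are stopping times. By the strong Markov property, $\PP(n_i\geq k)\leq p^k$. Hence $\EE e^{n_i}\leq(1-ep)^{-1}\leq e^{6p}$.

Suppose that $Q(t)\geq n$. Order the spikes by time and, within a firing, by generation $J^0,J^1,\dots$ Consider one of the first $n$ spikes, emitted by $i$ at time $s'$. Let $s$ be the time of the previous spike of $i$, or $0$ if there is none. Except for at most $g$ of these spikes, $V^i(s)=V_r$. Fewer than $n$ kicks have contributed to the spike, so Lemma~\ref{lem:path} gives $Z^i(s,s')\geq y(s'-s)-\bar mn\geq h$. Thus $\sum_in_i\geq n-g$, and we conclude by Markov's inequality applied to $\exp(\sum_in_i)$.
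\end{proof}

Suppose that $N\bar m\leq C_0a_*$ and $g\leq N/\log N$, and take $t=t_-$ and $n=\lceil N/\sqrt{\log N}\rceil$. Then $\bar mn\leq C\sigma_*$, so $h\geq(\lambda\ell-C)\sigma(t_-)$. By Lemma~\ref{lem:gauss}, $p\leq(\log N)^{-\lambda^2/2+o(1)}=o(n/N)$. We obtain
\begin{equation}\label{notearly}
\PP(\rho_1\leq t_-)\leq\PP(Q(t_-)\geq n)\leq e^{-N/\log N}.
\end{equation}

We now show that a volley does occur. The point is that a whole range of values is forbidden for $Q$, which must jump over it in a single firing.

\begin{lemma}\label{lem:volley}
Fix $x\geq L$, $r\in(0,1)$ and $c_0>0$. Suppose that $Nm\geq c_0a_*$ and that $G=\{i:U^i(0)\leq x\}$ has at least $N/2$ elements. With probability at least $1-2e^{-N/\log N}$, there is a time $\rho\in(0,t(x,r)]$ such that
\[
Q(\rho)\geq|G|-\frac N{\log N}\qquad\text{and}\qquad m\,Q(\rho-)\leq C\big(y_x(\rho)+\ell\sigma_*\big).
\]
In particular $Q(\rho-)\leq C/m$.
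\end{lemma}

\begin{proof}
Put $t_0=t(x,r)$ and $\sigma_0=\sigma(t_0)$, and fix $q\in(r^2/2,1/2)$. We have
\[
\PP\big(Z^i(0,t_0)\geq y_x(t_0)\big)=\Phi(-r\ell)=(\log N)^{-r^2/2+o(1)},
\]
and $\PP(\xi_i(t_0)\geq2\ell\sigma_0)\leq(\log N)^{-2+o(1)}$ by Lemma~\ref{lem:gauss}. By the Chernoff bounds, with the required probability the first of these events holds for at least $N(\log N)^{-q}$ neurons of $G$, and the second for at most $N/\log N$ neurons. We assume that this is the case.

By Lemma~\ref{lem:path}, a neuron of $G$ with $Z^i(0,t_0)\geq y_x(t_0)$ has spiked by time $t_0$. Hence $mQ(t_0)\geq c\sigma_0(\log N)^{1/2-q}$. Consider the inequality
\begin{equation}\label{trigger}
e^{-\gamma t_0}\,m\,Q(t)\geq y_x(t)+2\ell\sigma_0 .
\end{equation}
It fails near $t=0$. It holds at $t_0$, where the right-hand side is $(r+2)\ell\sigma_0$. By right-continuity, there is a first time $\rho\in(0,t_0]$ at which it holds. Letting $t\nearrow\rho$ gives the bounds on $Q(\rho-)$, since $\ell\sigma_*\leq L$.

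If $i\in G$ has not spiked during $(0,\rho]$, then Lemma~\ref{lem:path} and \eqref{trigger} give
\[
0<U^i(\rho)\leq y_x(\rho)+\xi_i(t_0)-e^{-\gamma t_0}mQ(\rho)\leq\xi_i(t_0)-2\ell\sigma_0 .
\]
There are at most $N/\log N$ such neurons.
\end{proof}

To follow several cycles, we drive each of them by a new independent family of Brownian motions. By the strong Markov property, this does not change the law of the network. We write $Z^{i,k}$ and $\xi_{i,k}$ for the quantities built from the $k$-th family, with time counted from $\rho_{k-1}$.

For the rest of this subsection, fix $\lambda>1$ and suppose that $Nm\to\infty$ and $Nm\geq c_0a_*$. Let $C$ be the last constant of Lemma~\ref{lem:volley} for $x=L$ and $r=1/\lambda$. We call the $k$-th cycle \emph{regular} if
\[
\rho_k-\rho_{k-1}\leq t_+,\qquad Q(\rho_k-)-Q(\rho_{k-1})\leq\frac Cm,\qquad|M_k|\leq\frac{2N}{\log N}+\frac Cm .
\]
Since $C/m=o(N)$, the time $\rho$ of Lemma~\ref{lem:volley} is the time of the first volley whenever $|G|=N-o(N)$. Therefore, on the event $\{|M_{k-1}|\leq N/\log N\}$,
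\begin{equation}\label{regular}
\PP(\text{the $k$-th cycle is not regular}\mid\text{the past up to }\rho_{k-1})\leq2e^{-N/\log N}.
\end{equation}

The neurons which miss the volleys are controlled by independent copies of the queueing recursion of \citet{Lin}. Let either $d_i=Nm$ for all $i$ or, if $\bar m/m$ is bounded, $d_i=a_i$ for all $i$. From nonnegative initial values, define
\begin{equation}\label{lindley}
Y_i(k)=\big(Y_i(k-1)+\xi_{i,k}(t_+)-d_i/\lambda\big)_+ .
\end{equation}

\begin{lemma}\label{lem:queue}
Suppose that the $k$-th cycle is regular and that $U^i(\rho_{k-1})\leq L+Y_i(k-1)$ for all $i$. Then $U^i(\rho_k)\leq L+Y_i(k)$ for all $i$, and $M_k\subset\{i:Y_i(k)>0\}$.
\end{lemma}

\begin{proof}
If $i\notin M_k$, then $U^i(\rho_k)=L$. If $i\in M_k$, the volley gives to $i$ a kick which is at least $m(N-|M_k|)$ and at least $a_i-\bar m|M_k|$. In both cases the kick is at least $(1-o(1))d_i$, uniformly in $i$, and this exceeds $L+d_i/\lambda$. By \eqref{upper},
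\[
0<U^i(\rho_k)\leq Y_i(k-1)+\xi_{i,k}(t_+)-d_i/\lambda\leq Y_i(k).\qedhere
\]
\end{proof}

\subsection{Proof of the Result of Emergence (Th.~\ref{th:emergence})}

Let $x=\max(\theta-\alpha,L)$ and $t_0=t(x,1/2)$. We apply Lemma~\ref{lem:volley} with $G=I$. Outside an event of probability $2e^{-N/\log N}$, we have $\rho_1\leq t_0$ and $Q(\rho_1-)\leq C/m$.

A neuron of $M_1$ has depth larger than $Nm/2$ just before $\rho_1$. By \eqref{upper}, it satisfies $\xi_{i,1}(t_0)\geq Nm/2-x\geq a_*/3$. By \eqref{scales} and Lemma~\ref{lem:gauss}, this event has probability at most $N^{-c}$. For the same reason, $\PP(\xi_{i,1}(t_0)>Ca_*)\leq N^{-2}$ if $C$ is large. Hence, by Markov's inequality and a union bound, with probability at least $1-N^{-c}$,
\[
|M_1|\leq N/\log N\qquad\text{and}\qquad\max_iU^i(\rho_1)\leq C_1Nm
\]
for some constant $C_1$.

Choose $\lambda>1$ with $\lambda^3<1+\delta$. Put $\eta=1/\lambda-\lambda^2/(1+\delta)>0$ and $k_0=1+\lceil C_1/\eta\rceil$. We start \eqref{lindley} at $k=1$, with $d_i=Nm$, from $Y_i(1)=U^i(\rho_1)$ for $i\in M_1$ and $Y_i(1)=0$ otherwise. By \eqref{window} and Lemma~\ref{lem:gauss},
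\[
\PP\big(\xi_{i,k}(t_+)>\lambda^2a_*\big)\leq N^{-\lambda^2+o(1)}.
\]
So, with probability at least $1-N^{-c}$,
\begin{equation}\label{descent}
Y_i(k)\leq\big(Y_i(k-1)-\eta Nm\big)_+\qquad\text{for all } i\in I\text{ and } 2\leq k\leq k_0 .
\end{equation}
In this case at most $N/\log N$ of the $Y_i(k)$ are positive at each step, and all the $Y_i(k_0)$ vanish. We apply \eqref{regular} and Lemma~\ref{lem:queue} inductively. Outside a further event of probability $2k_0e^{-N/\log N}$, the cycles $2,\dots,k_0$ are regular and $M_{k_0}=\emptyset$. Each of the first $k_0$ cycles lasts at most $Ct_*$, and contains at most $1+C/m$ firings and $2N$ spikes. This proves the first assertion.

If the network is initially synchronized, we start from $Y_i(0)=0$ and use the same argument for $k=1$. It gives $M_1=\emptyset$ and $Q(\rho_1)\leq N+C/m$.\qed

\subsection{Proof of the Result on Waiting Times (Th.~\ref{th:waiting})}\label{sec:waiting}

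Put $\kappa_i=a_i/a_*\in[c_0,C_0]$, so that $a_i^2/(2\sigma_*^2)=\kappa_i^2\log N$. Fix $\lambda>1$. The proof consists in enclosing $M_k$ between two random sets to which the neurons belong independently.

For the larger set, we use \eqref{lindley} with $d_i=a_i$ and $Y_i(0)=0$. Write $\sigma_+=\sigma(t_+)$ and $u=a_i/(\lambda\sigma_+^2)$. Since $a_i/\sigma_+\to\infty$, Lemma~\ref{lem:gauss} and \eqref{window} give
\[
\EE\,e^{u(\xi_{i,k}(t_+)-a_i/\lambda)}\leq\exp\Big(\frac{Ca_i}{\sigma_+}-\frac{a_i^2}{2\lambda^2\sigma_+^2}\Big)\leq q_i:=N^{-\kappa_i^2/\lambda^5}.
\]
If $Y_i(k)>0$, then for some $j\geq1$ the last $j$ increments $\xi_{i,\cdot}(t_+)-a_i/\lambda$ have a positive sum. Therefore
\begin{equation}\label{busy}
\PP(Y_i(k)>0)\leq\sum_{j\geq1}q_i^j\leq2q_i\qquad\text{for all } k .
\end{equation}

For the smaller set, we use the independent events
\[
A_{i,k}=\Big\{Z^{i,k}(0,t_-)\leq-\lambda^4a_i,\quad\sup_{t_-\leq t\leq t_+}Z^{i,k}(t_-,t)\leq(\lambda^2-\lambda)a_i\Big\}.
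\]
The two conditions are independent, and the second has probability at least $1/2$ by Lemma~\ref{lem:gauss}. By \eqref{window},
\[
\PP(A_{i,k})\geq\tfrac12\Phi\big(-\lambda^5\kappa_i\sqrt{2\log N}\big)\geq p_i:=N^{-\lambda^{11}\kappa_i^2}.
\]

\begin{lemma}\label{lem:sandwich}
There is an event $E$ of probability at least $1-1/K$ on which, for all $k\leq K$, the $k$-th cycle is regular, lasts more than $t_-$, and satisfies $|M_k|\leq N/\log N$ and
\begin{equation}\label{sandwich}
\{i:A_{i,k}\text{ occurs}\}\subset M_k\subset\{i:Y_i(k)>0\}.
\end{equation}
\end{lemma}

\begin{proof}
The sequences $Y_i$ are independent and $q_i\leq N^{-c}$. By \eqref{busy}, the probability that more than $N/\log N$ of the $Y_i(k)$ are positive is at most $e^{-N/\log N}$ for each $k$. We combine this inductively with \eqref{regular}, \eqref{notearly} and Lemma~\ref{lem:queue}. All the assertions but the first inclusion follow, outside an event of probability $4Ke^{-N/\log N}\leq1/K$.

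On $A_{i,k}$, for all $t\in[t_-,t_+]$, \eqref{window} gives
\[
Z^{i,k}(0,t)=e^{-\gamma(t-t_-)}Z^{i,k}(0,t_-)+Z^{i,k}(t_-,t)\leq-\lambda a_i .
\]
We apply \eqref{lower} to the $k$-th cycle and obtain $U^i(\rho_k-)\geq-|b|+\lambda a_i-C\bar m/m$. This exceeds $a_i$, because $a_i\to\infty$. One firing gives to $i$ a kick of at most $a_i$, so $i\in M_k$.
\end{proof}

Assertion (a) follows from this lemma and \eqref{window}, with $\lambda$ close to $1$. Now let $\eta>0$ be small. Since the $\kappa_i$ are bounded, we can choose $\lambda$ so that
\[
N^{\chi-\eta}\leq\sum_ip_i\leq\sum_i2q_i\leq N^{\chi+\eta}.
\]

Suppose that $\chi<0$. By \eqref{busy} and \eqref{sandwich}, for $k\leq K$,
\[
1-e^{-kN^{\chi-\eta}}-\frac1K\leq\PP(M_j\neq\emptyset\text{ for some } j\leq k)\leq kN^{\chi+\eta}+\frac1K .
\]
Taking $k=1$ and $k=\lfloor N^{-\chi\pm2\eta}\rfloor$ proves (b).

Suppose that $\chi>0$. By \eqref{sandwich}, the Chernoff bound and Markov's inequality, w.h.p.\ $N^{\chi-2\eta}\leq|M_1|\leq N^{\chi+2\eta}$. Let $k_*$ be the first $k\geq1$ with $M_k=\emptyset$. For a given $k$, the probability that no $A_{i,k}$ occurs is at most $\exp(-N^{\chi-\eta})$. By a union bound, $k_*>\exp(N^{\chi-2\eta})$ w.h.p.

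For the converse, the returns to $0$ of the Markov chain $Y=(Y_1,\dots,Y_N)$ form a renewal process, and
\[
\PP(Y(k)=0)\geq\prod_i(1-2q_i)\geq\exp(-2N^{\chi+\eta})\qquad\text{for all } k .
\]
By the elementary renewal theorem, the mean return time is at most $\exp(2N^{\chi+\eta})$. So w.h.p.\ the chain returns to $0$ before time $\exp(N^{\chi+2\eta})\leq K$. By \eqref{sandwich}, $k_*\leq\exp(N^{\chi+2\eta})$ w.h.p. Finally $k_*/2\leq R\leq2k_*$ on $E\cap\{k_*\leq K\}$, and (c) follows.\qed

\medskip
To justify Remark~\ref{rem:first}, note that $\PP(\tau_1>t_-)\leq(1-\Phi(-\lambda\ell))^N\to0$, while $\rho_1>t_-$ w.h.p.\ by \eqref{notearly}.

\subsection{Proof of the Result on the Threshold (Th.~\ref{th:threshold}), Case (A)}

If $Nm\geq(1+\delta)a_*$, Theorem~\ref{th:emergence} applies, since $a_*\to\infty$. Below the threshold, by passing to subsequences we may assume that $Nm/a_*\to\kappa\in[0,1)$. If $\kappa>0$, we apply Theorem~\ref{th:waiting}(c) with $\chi=1-\kappa^2$.

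It remains to treat $\kappa=0$. Fix an integer $A$, and define $t_-$ with $\lambda=2$. We show that $\PP(R\leq A)\to0$.

First, $\tau_{AN}\leq N^2$ w.h.p. Indeed, at each time $\tau_n$ some neuron is at $V_r$. So $\EE(\tau_{n+1}-\tau_n)$ is at most the mean passage time of an isolated neuron from $V_r$ to $\theta$. If $b>0$, the drift is at least $\gamma b$, and this mean is at most $L/(\gamma b)$. If $b\leq0$, it equals
\[
\frac2\varepsilon\int_{V_r}^\theta e^{\gamma(u-\beta)^2/\varepsilon}\int_{-\infty}^ue^{-\gamma(v-\beta)^2/\varepsilon}\,dv\,du\leq\frac C{\sqrt\varepsilon}\,e^{\gamma L^2/\varepsilon}\leq\log N,
\]
by \eqref{hyp}. The claim follows from Markov's inequality.

Second, w.h.p.
\begin{equation}\label{alwaysdeep}
\min_iZ^i(0,t)\leq-ca_*\qquad\text{for all } t\in[t_-,N^2].
\end{equation}
Indeed, for an integer $j\geq1$ and a large constant $C$, the event
\[
Z^i(0,jt_-)\leq-\sigma(t_-)\sqrt{\log N},\qquad\sup_{jt_-\leq t\leq(j+1)t_-}Z^i(jt_-,t)\leq C\sigma(t_-)
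\]
has probability at least $\frac12\Phi(-\sqrt{\log N})\geq N^{-2/3}$. It implies $Z^i(0,t)\leq-ca_*$ on $[jt_-,(j+1)t_-]$. The probability that it fails for all $i$ is at most $\exp(-N^{1/3})$, and by \eqref{scales} at most $N^3$ values of $j$ are needed.

By \eqref{notearly} and the first claim, outside an event of vanishing probability, $R\leq A$ implies a synchronization at a time $t\in[t_-,N^2]$ with $Q(t)\leq AN$. But \eqref{lower} and \eqref{alwaysdeep} then give a neuron with $U^i(t-)\geq ca_*-|b|-ANm>Nm$. This neuron cannot spike at time $t$.\qed

\subsection{Proof of the Result on the Threshold (Th.~\ref{th:threshold}), Case (B)}

Here $\varepsilon\to0$, $a_*$ is bounded and $\ell\sigma_*\to0$. By passing to subsequences, we may assume that $Nm\to a\in[0,\infty]$ with $a\neq D(\nu)$. If $a=\infty$, Theorem~\ref{th:emergence} applies. From now on $a$ is finite.

\begin{lemma}\label{lem:weakcycle}
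If $a>0$ and all the neurons but $o(N)$ start from $V_r$, then w.h.p.\ $\rho_1\leq T$, and in probability $\rho_1\to T$, $Q(\rho_1-)/N\to0$ and $|M_1|/N\to0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:volley} with $x=L$ and $r=1/2$ gives w.h.p.\ a time $\rho\leq T$ with $Q(\rho)\geq N-o(N)$. Fix $t\in(0,T)$ and $0<\eta<\min(1/2,y(t)/(2a))$. We apply Lemma~\ref{lem:early} with $n=\lceil\eta N\rceil$. Here $h\geq y(t)/3$ and $p\to0$, so w.h.p.\ $Q(t)<n$, and hence $\rho>t$. Thus $\rho\to T$, and $mQ(\rho-)\leq C(y(\rho)+\ell\sigma_*)\to0$. It follows that $\rho=\rho_1$ w.h.p.\ and that $|M_1|/N\to0$.
\end{proof}

We use Lemma~\ref{lem:schilder} and the notation $Z_f$ introduced before it. Below, $o(1)$ denotes terms which tend to $0$ in probability, uniformly in $i$.

\paragraph{The case $a>D(\nu)$.}
By Lemma~\ref{lem:schilder}(i), the noise $\sqrt\varepsilon W^i$ of each neuron is within $o(1)$, on $[0,T]$, of a function $f$ with $\int_0^Tf'^2\leq2\gamma\nu^2$. If $i$ has not spiked before $\rho_1$, then Lemma~\ref{lem:path} and \eqref{CS} give $U^i(\rho_1-)\leq\nu w(T)+o(1)$.

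Otherwise, let $s_1$ and $s$ be the times of its first and last spikes before $\rho_1$. Define $u_1,u_2\geq0$ by $2\gamma u_1^2=\int_0^sf'^2$ and $2\gamma u_2^2=\int_s^Tf'^2$. Then $u_1^2+u_2^2\leq\nu^2$, and
\begin{gather*}
y(s)\leq y(s_1)\leq Z^i(0,s_1)+mQ(\rho_1-)\leq u_1w(s)+o(1),\\
U^i(\rho_1-)\leq y(\rho_1-s)-Z^i(s,\rho_1)\leq y(T-s)+u_2w(T-s)+o(1).
\end{gather*}
The triple $(s,u_1,u_2)$ lies in a compact set and satisfies the constraints of \eqref{D1} up to $o(1)$. Hence $U^i(\rho_1-)\leq D_1(\nu)+o(1)$.

By Lemma~\ref{lem:weakcycle}, the volley gives a kick $a-o(1)$, which exceeds all these depths. So w.h.p.\ $M_1=\emptyset$, and $R=1+Q(\rho_1-)/N\to1$.

\paragraph{The case $L\leq a<D(\nu)$.}
We show that $M_1\neq\emptyset$ w.h.p., for any sequence of initial states as in Lemma~\ref{lem:weakcycle}. By that lemma, the state at time $\rho_1$ is again of this type. By the strong Markov property, for each fixed $k$ the first $k$ volleys are then incomplete w.h.p., and $R\to\infty$.

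Suppose first that $a<\nu w(T)$. Choose $u<\nu$ with $uw(T)>a$. By the equality case of \eqref{CS}, there is $f$ with $\int_0^Tf'^2=2\gamma u^2$ and $Z_f(0,T)=-uw(T)$. Let $\eta>0$. By Lemma~\ref{lem:schilder}(ii), w.h.p.\ some neuron starts from $V_r$ and has its noise within $\eta$ of $f$. By \eqref{lower}, its depth just before $\rho_1$ is at least $uw(T)-3\eta-o(1)$. This exceeds $Nm$ if $\eta$ is small.

Suppose now that $a<D_1(\nu)$, and let $(s,u_1,u_2)$ be a maximizer in \eqref{D1}. The last constraint forces $s>0$. Since $D_1(\nu)>L$, we also have $s<T$ and $u_2>0$. We decrease $u_1$ to $y(s)/w(s)$, and we decrease $u_2$ slightly, so that
\[
u_1^2+u_2^2<\nu^2\qquad\text{and}\qquad y(T-s)+u_2w(T-s)>a .
\]
Let $f'(v)$ be a positive multiple of $e^{\gamma v}$ on $[0,s]$ and a negative multiple on $[s,T]$, chosen so that $Z_f(0,s)=y(s)$ and $Z_f(s,T)=-u_2w(T-s)$. Then $\int_0^Tf'^2=2\gamma(u_1^2+u_2^2)<2\gamma\nu^2$. The open set
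\[
\{g:\ \|g-f\|_\infty<\eta,\ Z_g(0,s)>y(s)\}
\]
contains $(1+\eta')f$ for all small $\eta'>0$. By Lemma~\ref{lem:schilder}(ii), w.h.p.\ it contains the noise of a neuron $i$ which starts from $V_r$.

The first spike of this neuron occurs at a time $s_1\leq s$, and $s<\rho_1$ w.h.p. So $y(s_1)-Z_f(0,s_1)\leq3\eta+o(1)$. On $[0,s]$, the function $Z_f(0,t)$ is a positive multiple of $\sinh(\gamma t)$. Thus $y(t)-Z_f(0,t)$ is strictly decreasing there and vanishes at $s$, and $s_1$ is arbitrarily close to $s$ when $\eta$ is small. By \eqref{lower},
\[
U^i(\rho_1-)\geq y(\rho_1-s_1)-Z_f(s_1,\rho_1)-3\eta-o(1).
\]
By continuity, this exceeds $Nm$ w.h.p.\ if $\eta$ is small. Hence $i\in M_1$.

\paragraph{The case $a<L$.}
We show that a synchronization must be preceded by a silent period, and that the spike which ends such a period is isolated. Fix an integer $A$ and put $\bar t=(2A+1)(T+1)$. W.h.p., at least $N/2$ neurons satisfy $\xi_i(\bar t)<-y(T+1)$. Up to time $\bar t$, none of them stays silent longer than $T+1$, so $Q(\bar t)>AN$. In this case, $R\leq A$ implies a synchronization at a time $\tau_{n+1}\leq\bar t$, with $n\geq0$.

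Put $\Delta=\tau_{n+1}-\tau_n$, and let $i$ be a neuron which is at $V_r$ at time $\tau_n$. By Lemma~\ref{lem:schilder}(i) and \eqref{CS},
\[
Nm\geq U^i(\tau_{n+1}-)=y(\Delta)-Z^i(\tau_n,\tau_{n+1})\geq y(\Delta)-\nu w(\Delta)-o(1).
\]
Since $y(0)=L>a$, this forces $\Delta\geq2h$ for a constant $h>0$. The interval $[\tau_n,\tau_n+h)$ contains a multiple of $h$. By the Markov property at the finitely many multiples of $h$ in $[0,\bar t]$, it suffices to prove that, uniformly in the initial state,
\begin{equation}\label{isolated}
\PP\big(h\leq\tau_1\leq\bar t,\ |J(1)|\geq2\big)\to0 .
\end{equation}
This is an anti-concentration estimate, of the same kind as those for Gaussian maxima in \citet{CCK}.

Let $X^j$ be the potential of $j$ without kicks or resets, let $T_j$ be its hitting time of $\theta$, and put $T'_j=\min_{i\neq j}T_i$. Define
\[
F_j=\{T_j<T'_j,\ T_j\leq\bar t\},\qquad B_j=\{h\leq T'_j\leq\min(T_j,\bar t),\ X^j(T'_j)\geq\theta-m\}.
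\]
The $F_j$ are pairwise disjoint, $F_j\cap B_j=\emptyset$, and the event in \eqref{isolated} is contained in $\bigcup_jB_j$.

Add the function $2m\min(t/h,1)$ to $X^j$. If the original paths are in $F_j\cup B_j$, the new ones are in $F_j$. This modification is a Cameron--Martin shift of $W^j$ on $[0,\bar t]$, of norm $d\leq Cm/\sqrt\varepsilon$. The shifted law has density $\exp(d\,\Gamma-d^2/2)$, where $\Gamma$ has law $\mathcal N(d,1)$ under the shifted law. Splitting according to whether $\Gamma\leq2\sqrt{\log N}$, we obtain
\[
\PP(F_j)+\PP(B_j)\leq e^{2d\sqrt{\log N}}\,\PP(F_j)+\Phi\big(d-2\sqrt{\log N}\big).
\]
Summing over $j$ gives
\[
\sum_j\PP(B_j)\leq e^{2d\sqrt{\log N}}-1+N\Phi\big(d-2\sqrt{\log N}\big).
\]
This tends to $0$, because $d^2\log N\leq C\log N/(N^2\varepsilon)\to0$. This proves \eqref{isolated} and the theorem.\qed

\appendix
\section{Estimates for Ornstein--Uhlenbeck Processes}

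We use the Gaussian concentration inequality in the following form \citep[Chap.~5]{BLM}. If $\xi$ is the supremum of a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$, then $\EE e^{u(\xi-\EE\xi)}\leq e^{u^2\sigma^2/2}$ for all $u\geq0$.

\begin{lemma}\label{lem:gauss}
For $0<t\leq\bar t$ and $u,v\geq0$, with $C=4e^{\gamma\bar t}$,
\[
\EE e^{u\xi_i(t)}\leq\exp\big(Cu\sigma(t)+u^2\sigma(t)^2/2\big),\qquad\PP\big(\xi_i(t)\geq(C+v)\sigma(t)\big)\leq e^{-v^2/2}.
\]
\end{lemma}

\begin{proof}
The variables $\pm Z^i(s,s')$ have variance $\sigma(s'-s)^2\leq\sigma(t)^2$. The process $B_s=e^{\gamma s}Z^i(0,s)$ is a martingale, and $Z^i(s,s')=e^{-\gamma s'}(B_{s'}-B_s)$. By Doob's inequality, $\EE\xi_i(t)\leq2\EE\sup_{s\leq t}|B_s|\leq4e^{\gamma t}\sigma(t)$. This gives the first bound. The second follows from Markov's inequality.
\end{proof}

For a continuous function $f$ on $[0,\bar t]$ with $f(0)=0$, put
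\[
Z_f(s,t)=f(t)-e^{-\gamma(t-s)}f(s)-\gamma\int_s^te^{-\gamma(t-v)}f(v)\,dv .
\]
Then $Z^i=Z_{\sqrt\varepsilon W^i}$ and $|Z_f-Z_g|\leq3\|f-g\|_\infty$. If $f$ is absolutely continuous, then $Z_f(s,t)=\int_s^te^{-\gamma(t-v)}f'(v)\,dv$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|Z_f(s,t)|\leq w(t-s)\Big(\frac1{2\gamma}\int_s^tf'^2\Big)^{1/2},
\end{equation}
with equality when $f'(v)$ is a multiple of $e^{\gamma v}$ on $[s,t]$.

Schilder's theorem \citep[Sect.~5.2]{DZ} states that $\sqrt\varepsilon W$ satisfies, as $\varepsilon\to0$, a large deviation principle for the uniform norm. The good rate function is $\mathcal I(f)=\frac12\int_0^{\bar t}f'^2$ for absolutely continuous $f$, and $+\infty$ otherwise. The following consequence is the classical argument behind Strassen's functional law.

\begin{lemma}\label{lem:schilder}
Suppose that $\varepsilon\log N\to\gamma\nu^2<\infty$, and let $\mathcal B=\{f:\mathcal I(f)\leq\gamma\nu^2\}$.
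\begin{itemize}
\item[(i)] $\max_i\operatorname{dist}(\sqrt\varepsilon W^i,\mathcal B)\to0$ in probability.
\item[(ii)] Let $O$ be an open set which contains a function $f$ with $\mathcal I(f)<\gamma\nu^2$. Then, for any given set of at least $N/2$ neurons, w.h.p.\ one of them satisfies $\sqrt\varepsilon W^i\in O$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $N=\exp((\gamma\nu^2+o(1))/\varepsilon)$. For $\eta>0$, the set $F=\{f:\operatorname{dist}(f,\mathcal B)\geq\eta\}$ is closed. A good rate function attains its infimum on a closed set, so $\inf_F\mathcal I>\gamma\nu^2$. The upper bound gives $N\,\PP(\sqrt\varepsilon W\in F)\to0$, which proves (i). The lower bound gives $N\,\PP(\sqrt\varepsilon W\in O)\to\infty$, and (ii) follows by independence.
\end{proof}

\end{document}
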